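# Calmness of Linear Constraint Systems under Arbitrary Structured Perturbations: A Point-Based Formula and Estimates with Ratio 1 + ε

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite systems $Ax\le q+Pb$ with parameter $b$, Argáez, Cánovas and Parra enclosed the calmness modulus of the feasible set mapping between two bounds whose ratio depends on $P$ and can be arbitrarily large. We obtain bounds with ratio $1+\varepsilon$, $0<\varepsilon\le1$, for every $P$ and all norms. They require one convex program for each member of a set of directions that is independent of $P$. If there are $m$ constraints and the active rows have fixed rank $r$, then
$$O\big(\varepsilon^{-(r-1)/2}+m^{\lfloor (r-1)/2\rfloor}\varepsilon^{-(r-3)/2}\big)$$
directions suffice. For the Euclidean norm on the variables, this worst-case order is optimal jointly in $m$ and $\varepsilon$. If, moreover, the data are rational and the parameters carry the Chebyshev norm, we get a fully polynomial approximation scheme for fixed $r$, and a lower bound on the running time under the Strong Exponential Time Hypothesis. We also give the point-based formula for the outer limit of subdifferentials that those authors left open, and an application to their path-following scheme.

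**Keywords** Calmness · Structured perturbations · Outer limit of subdifferentials · Polyhedral approximation · Linear programming

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05 · 52A27 · 68Q17

## 1 Introduction and Overview

We study the parameterized system in $\mathbb R^n$
$$\{a_t'x\le q_t+p_t'b,\ t\in T:=\{1,\dots,m\}\},\tag{1}$$
or $Ax\le q+Pb$, in which only $b\in\mathbb R^k$ varies and the prime denotes transposition. Its solution set is $\mathcal F(b)$. Equations, unperturbed constraints ($p_t=0$) and restrictions on the parameter ($a_t=0$) are all covered. Our object is the calmness modulus $\operatorname{clm}\mathcal F(\bar b,\bar x)$ at a point $\bar x\in\mathcal F(\bar b)$.

Argáez, Cánovas and Parra [2, Theorem 3] proved, for the Chebyshev norm on $\mathbb R^k$, that
$$\alpha\,\kappa_0\le\operatorname{clm}\mathcal F(\bar b,\bar x)\le\beta\,\kappa_0.\tag{2}$$
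Here $\kappa_0$ is the modulus obtained when the constraints with $p_t\ne0$ undergo independent right-hand side (RHS) perturbations. The constants $\alpha$ and $\beta$ are the extreme values of $\|\cdot\|_1$ on the convex hull of the nonzero active $p_t$, of which there must be at least one. An additional hypothesis permits a larger $\alpha$, and equality results for some special matrices $P$. In general, however, (2) does not determine even the order of magnitude of the modulus.

*Example 1* For $\delta>0$, consider the equations $x_1=b_1$ and $x_1+\delta x_2=b_1+\delta b_2$ in the Euclidean plane, each split into two inequalities. Since $\mathcal F(b)=\{b\}$, the modulus is $\sqrt2$. But $\alpha=0$ and $\beta\kappa_0>2/\delta$.

Let $r$ be the rank of the active rows of $A$, and put
$$\Phi_r(m,\varepsilon):=\varepsilon^{-(r-1)/2}+m^{\lfloor (r-1)/2\rfloor}\,\varepsilon^{-(r-3)/2},\qquad 0<\varepsilon\le1.$$
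This paper makes three contributions.

First, Theorem 1 gives a point-based formula, for arbitrary $P$, for the outer limit of subdifferentials that governs the modulus. This answers the question in [2, Remark 5].

Second, our main result, Theorem 2, replaces (2) by
$$\beta_U\le\operatorname{clm}\mathcal F(\bar b,\bar x)\le(1+\varepsilon)\,\beta_U$$
for every $P$ and all norms. The set $U$ consists of $O(\Phi_r(m,\varepsilon))$ directions, with a constant depending only on $r$, and is independent of $P$. The number $\beta_U$ is the largest value of $|U|$ convex programs, which are linear in the setting of [2]. For general norms we prove that $U$ exists. For the Euclidean norm we also give an algorithm (Corollary 1).

Third, for the Euclidean norm the order $\Phi_r$ cannot be reduced (Theorem 3). Under the Strong Exponential Time Hypothesis, essentially the same lower bound applies to the running time of any algorithm, when $\varepsilon$ is a fixed negative power of $m$ and $\Phi_r$ is superlinear in $m$ (Theorem 4).

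Exact formulas for total and partial RHS perturbations are due to [9] and [8], and they are linked to Hoffman moduli in [7]. The recent paper [6] treats $C^2$ convex systems, again under RHS perturbations. Zheng and Ng [23] expressed the modulus of closed convex multifunctions through normal cones and coderivatives. Formula (5) below is a polyhedral form of their characterization and is not claimed as new. Theorem 1 is an elementary counterpart, for an extended-valued function, of the end-set descriptions in [11, 16].

On the computational side, [21] computes global Hoffman constants. Peña [20] gives a tractable upper bound for the case $P=I_m$, without a bound on its ratio to the true value. We know of no earlier determination of the order $\Phi_r$.

Several ideas in the proofs are borrowed:

- When $\mathcal F(\bar b)=\{\bar x\}$, Theorem 2 amounts to the approximation theorem of Dudley [10] and Bronshteyn and Ivanov [5]. We use their idea of discretizing points and normals together, in a rescaled form of Minty's parameterization.
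- Bounds involving the square root of an area appear in [3], and low-rank problems are approximated through linear objectives in [12].
- Polytopes in $\mathbb R^D$ with $m$ facets and planar shadows having $\Omega(m^{\lfloor D/2\rfloor})$ vertices were found in [1]. We build a special family of this kind with the reflection technique of [4, 15].
- The encoding of satisfiability adapts the sawtooth expansion of the square function [22], in the spirit of [17, 19].

Section 2 reduces the problem to the tangent cone. Section 3 contains the formula, the estimates and their sharpness. Section 4 deals with the path-following scheme.

## 2 Preliminaries and First Results

Unless stated otherwise, $\mathbb R^n$ and $\mathbb R^k$ carry arbitrary norms $\|\cdot\|$, with dual norms $\|\cdot\|_*$ and associated distances $d$ and $d_*$. We write $[s]_+:=\max\{s,0\}$ and adopt the conventions $\inf\emptyset=+\infty$, $0/0=0$ and $1/(+\infty)=0$.

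Let $f(x):=d(\bar b,\mathcal F^{-1}(x))$. The calmness modulus and the outer limit of subdifferentials are
$$\operatorname{clm}\mathcal F(\bar b,\bar x)=\limsup_{x\to\bar x}\frac{d(x,\mathcal F(\bar b))}{f(x)},\qquad \partial^>f(\bar x):=\limsup_{x\to\bar x,\ f(x)>0}\partial f(x),$$
the latter in the Painlevé–Kuratowski sense. For the Chebyshev norm on $\mathbb R^k$ and $P\neq0$, $f$ is the positive part of the lower semicontinuous convex function $f_{\bar b}$ of [2, Proposition 1]. Both functions therefore have the same outer limit.

Let $\bar T$ be the set of indices active at $(\bar b,\bar x)$, and let $\bar A,\bar P$ be the corresponding submatrices. We assume $r:=\operatorname{rank}\bar A\ge1$, since otherwise the modulus is zero. Constants in $O(\cdot)$ depend only on $r$ unless stated otherwise.

The tangent and normal cones to $\mathcal F(\bar b)$ at $\bar x$ are
$$K:=\{h:\bar Ah\le0\},\qquad N:=\operatorname{cone}\{a_t,\ t\in\bar T\}.$$
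They are polar to each other, so
$$d(h,K)=\max\{u'h:\ u\in N,\ \|u\|_*\le1\}.\tag{3}$$
They have the same number $\varphi$ of nonempty faces, which is also the number of faces of $\mathcal F(\bar b)$ containing $\bar x$.

We use the following classical facts.

- (Hoffman [13]) For each matrix $G$ there is $H$ such that every consistent system $Gv\le c$ has a solution with $\|v\|\le H\|c\|_\infty$.
- (McMullen [18]) A polytope of dimension at most $r-1$ with at most $m$ vertices has $O(m^{\lfloor (r-1)/2\rfloor})$ faces. Factoring out the lineality space of $N$ gives $\varphi=O(m^{\lfloor (r-1)/2\rfloor})$.
- (John) A compact convex set of dimension $j$ contains an ellipsoid whose $j$-fold dilate about its center contains the set.
- (Auerbach) Every finite-dimensional normed space has linear coordinates in which its norm lies between the $\ell_\infty$ and $\ell_1$ norms.

### 2.1 Reduction to the Tangent Cone

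Define
$$g(h):=\inf\{\|v\|:\bar Ah\le\bar Pv\},\qquad Q:=\{h:g(h)\le1\}.$$
The function $g$ is sublinear and vanishes exactly on $K$. The support function of $Q$ is
$$\sigma(u):=\sup\{u'h:\ \bar Ah\le\bar Pv,\ \|v\|\le1\}\ge0.$$
Evaluating $\sigma$ is a convex program in $(h,v)$, and a linear one for the Chebyshev norm.

**Lemma 1** *The following statements hold.*

(i) *For $h$ near $0$, $d(\bar x+h,\mathcal F(\bar b))=d(h,K)$ and $f(\bar x+h)=g(h)$.*

(ii) *Outside $N$, $\sigma=+\infty$. On $N$, $\sigma$ is continuous, its defining supremum is attained, and*
$$\sigma(u)=\min\{\|\bar P'\lambda\|_*:\ \lambda\ge0,\ \bar A'\lambda=u\}.\tag{4}$$

(iii) *We have*
$$\operatorname{clm}\mathcal F(\bar b,\bar x)=\max_{h\in Q}d(h,K)=\max\{\sigma(u):u\in N,\ \|u\|_*\le1\}.\tag{5}$$
*Moreover, $d(x,\mathcal F(\bar b))\le\operatorname{clm}\mathcal F(\bar b,\bar x)\,\|b-\bar b\|$ whenever $x\in\mathcal F(b)$ is close enough to $\bar x$.*

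*Proof* (i) The sets $\mathcal F(\bar b)-\bar x$ and $K$ agree near $0$, and points nearest to $h$ in either set have norm at most $2\|h\|$. This gives the first equality.

Clearly $f(\bar x+h)\ge g(h)$. If $g(h)$ is finite, Hoffman's lemma bounds it by a fixed multiple of $\|h\|$. For small $h$, a minimizer $v$ in the definition of $g(h)$ is then so small that $(\bar b+v,\bar x+h)$ also satisfies the inactive constraints. Thus $f(\bar x+h)\le g(h)$.

(ii) A nonempty polyhedron is the sum of its recession cone and the convex hull of one point from each minimal face. For $\{h:\bar Ah\le\bar Pv\}$ these points can be taken of the form $A_D^\dagger P_Dv$, where $D\subset\bar T$ selects rows and $\dagger$ denotes the pseudoinverse. They are uniformly bounded for $\|v\|\le1$. Hence $Q=Q_0+K$, where $Q_0$ is the intersection of $Q$ with a large closed ball, a compact set. This proves all assertions except (4).

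For $u\in N$, the set $W:=\{\bar P'\lambda:\lambda\ge0,\ \bar A'\lambda=u\}$ is a nonempty polyhedron. Minimum norm duality and linear programming duality give
$$d_*(0,W)=\sup_{\|v\|\le1}\ \inf_{w\in W}w'v=\sup_{\|v\|\le1}\ \sup\{u'h:\bar Ah\le\bar Pv\}=\sigma(u).$$

(iii) By (i) and homogeneity, the modulus equals $\sup_h d(h,K)/g(h)$. This gives the first equality in (5) and, with (i), the last assertion. The second equality follows from (3). □

## 3 Calmness Modulus under Arbitrary Structured Perturbations

We first compute the modulus exactly, then estimate it at a controlled cost, and finally bound that cost from below.

### 3.1 The Outer Limit of Subdifferentials

Let $\mathcal J(\bar x)$ consist of the triples $(D,J^+,J^-)$, with $D\subset\bar T$ and disjoint $J^+,J^-\subset\{1,\dots,k\}$, for which the following system in $(h,v)$ is consistent:
$$\begin{cases}a_t'h=p_t'v\ \ (t\in D),& a_t'h<p_t'v\ \ (t\in\bar T\setminus D),\\ v_j=\pm1\ \ (j\in J^\pm),& |v_j|<1\ \ (j\notin J^+\cup J^-).\end{cases}\tag{6}$$
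With $e_1,\dots,e_k$ the canonical basis of $\mathbb R^k$, attach to each triple the possibly empty polyhedron
$$\mathcal C(D,J^+,J^-):=\Big\{\sum_{t\in D}\lambda_ta_t:\ \lambda\ge0,\ \sum_{t\in D}\lambda_tp_t\in\operatorname{conv}\{e_j,\,j\in J^+;\ -e_j,\,j\in J^-\}\Big\}.$$

**Theorem 1** *For every $P$ and all norms,*
$$\partial^>f(\bar x)=\{u:\sigma(u)=1\},\qquad\operatorname{clm}\mathcal F(\bar b,\bar x)=d_*(0,\partial^>f(\bar x))^{-1}.$$
*If $\mathbb R^k$ carries the Chebyshev norm, then*
$$\partial^>f(\bar x)=\bigcup_{(D,J^+,J^-)\in\mathcal J(\bar x)}\mathcal C(D,J^+,J^-).\tag{7}$$

*Proof* Since $g$ is sublinear and nonnegative,
$$\partial g(h)=\{u:\sigma(u)\le1,\ u'h=g(h)\}.$$
This set does not change when $h$ is multiplied by a positive scalar. By Lemma 1(i), $\partial^>f(\bar x)$ is therefore the closure of $\bigcup_{g(h)=1}\partial g(h)$.

Each $u$ in this union has $\sigma(u)=1$. Conversely, if $\sigma(u)=1$, the supremum is attained at some $h\in Q$. Then $1=u'h\le g(h)\le1$, so $u$ belongs to the union. The union is thus $\{\sigma=1\}$, which is closed by Lemma 1(ii). The expression for the modulus follows from (5) and homogeneity.

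To prove (7), let $(h,v)$ solve (6) and let $u=\bar A'\lambda\in\mathcal C(D,J^+,J^-)$, with $\lambda$ as in the definition and zero outside $D$. Then $h\in Q$ and $u'h=\lambda'\bar Pv=1=\|\bar P'\lambda\|_1$. Hence $\sigma(u)=1$ by (4).

Conversely, let $\sigma(u)=1$, and take optimal $(h,v)$ and $\lambda$ in the definition of $\sigma(u)$ and in (4). Then
$$1=\lambda'\bar Ah\le\lambda'\bar Pv\le\|\bar P'\lambda\|_1=1.$$
Consider the triple that $(h,v)$ determines through (6). Equality in the first inequality makes $\lambda$ vanish outside $D$. Equality in the second places $\bar P'\lambda$ in $\operatorname{conv}\{e_j,\,j\in J^+;-e_j,\,j\in J^-\}$. □

Evaluating the modulus exactly is NP-hard already for $n=2$ (see Remark 1), so estimates are still needed.

### 3.2 Estimates Whose Ratio Is Independent of the Structure

Let $U\subset N$ be a nonempty finite set with $\|u\|_*=1$ for all $u\in U$, and put
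$$\beta_U:=\max_{u\in U}\sigma(u).$$
For $c\ge1$, we call $U$ a *$c$-test set* for $K$ if
$$d(h,K)\le c\,\max_{u\in U}[u'h]_+\quad\text{for all }h\in\mathbb R^n.$$
In other words, $\{u'h\le0,\ u\in U\}$ describes $K$ and has calmness modulus at most $c$ at the origin under RHS perturbations.

**Lemma 2** *The set $U$ is a $c$-test set for $K$ if and only if $\beta_U\le\operatorname{clm}\mathcal F(\bar b,\bar x)\le c\,\beta_U$ for every system of the form (1) with tangent cone $K$.*

*Proof* Necessity follows from (5). For sufficiency, fix $h\in\mathbb R^n$ and consider $\{\bar Ax\le(\bar Ah)b,\ 0'x\le b\}$, $b\in\mathbb R$, at the origin. Here $Q=[0,h]+K$, so the modulus is $d(h,K)$ and $\sigma(u)=[u'h]_+$ on $N$. □

Directions will be chosen on each face of $N$ separately. Identify $\operatorname{span}N$ linearly with $\mathbb R^r$. A *patch* is a nonempty set $S=F\cap C$, where $F$ is a face of $N$ and $C$ is a facet of the cube $[-1,1]^r$. In the next lemma, lengths, angles and volumes refer to these coordinates.

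**Lemma 3** *Each patch $S$, of dimension $j$, lies in a rectangular box in its affine hull with positive sides $l_1(S),\dots,l_j(S)=O(1)$, in such a way that*
$$\sum_S\prod_{i}\Big(1+\sqrt{l_i(S)/\varepsilon}\Big)=O\big(\varepsilon^{-(r-1)/2}+\varphi\,\varepsilon^{-(r-3)/2}\big),\qquad0<\varepsilon\le1.\tag{8}$$

*Proof* Take the box circumscribed about the dilated John ellipsoid of $S$ along its principal axes. Its sides are $O(1)$ and their product is $O(\operatorname{vol}_jS)$. In particular, the term of $S$ in (8) is $O(\varepsilon^{-j/2})$. If $r\le2$, then $\varphi\le4$ and we are done, so let $r\ge3$.

There are at most $2r$ patches with $F=N$, and they contribute $O(\varepsilon^{-(r-1)/2})$. The patches with $j\le r-3$ contribute $O(\varphi\,\varepsilon^{-(r-3)/2})$.

Since $j\le\dim F-1$, each remaining patch has $j=r-2$ and comes from a facet $F$ of $N$. Expanding the product, its term is
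$$O\big(\varepsilon^{-(r-3)/2}+\sqrt{\operatorname{vol}_{r-2}S}\ \varepsilon^{-(r-2)/2}\big).$$
For fixed $C$, these patches are $(r-2)$-dimensional faces of the polytope $N\cap C$. Either this polytope has dimension $r-2$ and there is only one of them, or they are facets of it. In the latter case their total volume is at most the surface area of $C$, by monotonicity of the surface area of convex bodies.

Thus the volumes of the remaining patches add up to $O(1)$. By the Cauchy–Schwarz inequality their square roots add up to $O(\sqrt\varphi)$. Finally, $\sqrt\varphi\,\varepsilon^{-(r-2)/2}$ is the geometric mean of the two terms on the right of (8). □

**Theorem 2** *Let $0<\varepsilon\le1$. There is a $(1+\varepsilon)$-test set $U$, depending only on $K$, $\varepsilon$ and the norm of $\mathbb R^n$, such that*
$$|U|=O\big(\varepsilon^{-(r-1)/2}+\varphi\,\varepsilon^{-(r-3)/2}\big)=O(\Phi_r(m,\varepsilon)),$$
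*with constants depending only on $r$. Consequently, for every $P$ and every norm on $\mathbb R^k$,*
$$\beta_U\le\operatorname{clm}\mathcal F(\bar b,\bar x)\le(1+\varepsilon)\,\beta_U.\tag{9}$$

*Proof* Choose coordinates on $\operatorname{span}N$ in which $|u|_\infty\le\|u\|_*\le|u|_1$, and use them to define the patches. Products $u'h$ keep their original meaning.

Fix a patch $S$ of dimension $j$. Let $u_0$ be a corner of its box and $w_1,\dots,w_j$ the unit edge directions there. Then $\|w_i\|_*\le\sqrt r$, and each $u\in S$ is $u_0+\sum_i\xi_i(u)w_i$ with $0\le\xi_i(u)\le l_i$.

On the set of pairs
$$\mathcal W_S:=\{(u,\nu)\in S\times\mathbb R^n:\ \|\nu\|=1,\ u'\nu=\|u\|_*\}$$
define
$$z_i(u,\nu):=\frac{\xi_i(u)}{\sqrt{l_i}}+\sqrt{l_i}\;w_i'\nu,\qquad i=1,\dots,j.$$
The values of $z_i$ lie in an interval of length $(1+2\sqrt r)\sqrt{l_i}$. Partition $\mathbb R^j$ into cubes of side $\sqrt{2\varepsilon/r}$. For each cube meeting $z(\mathcal W_S)$, select one pair $(\tilde u,\tilde\nu)$ mapped into it, and put $\tilde u/\|\tilde u\|_*$ into $U$. Do this for every patch. Lemma 3 gives the bound on $|U|$.

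Suppose that $(u,\nu)\in\mathcal W_S$ is mapped into the same cube as $(\tilde u,\tilde\nu)$. Since $u'(\tilde\nu-\nu)\le0$,
$$\begin{aligned}\|\tilde u\|_*-\tilde u'\nu&=\tilde u'(\tilde\nu-\nu)\le(\tilde u-u)'(\tilde\nu-\nu)\\&=\sum_i\frac{\xi_i(\tilde u)-\xi_i(u)}{\sqrt{l_i}}\cdot\sqrt{l_i}\,w_i'(\tilde\nu-\nu)\\&\le\frac14\sum_i\big(z_i(\tilde u,\tilde\nu)-z_i(u,\nu)\big)^2\le\frac\varepsilon2.\end{aligned}$$
As $\|\tilde u\|_*\ge1$, it follows that
$$\tilde u'\nu\ge(1-\varepsilon/2)\,\|\tilde u\|_*.\tag{10}$$

Now let $h\notin K$, let $y\in K$ be nearest to $h$, and put $\nu:=(h-y)/\|h-y\|$. A maximizer $\bar u$ in (3) satisfies
$$\|h-y\|=\bar u'(h-y)+\bar u'y,\qquad\bar u'y\le0,\qquad\|\bar u\|_*\le1.$$
Hence $\bar u'y=0$ and $\bar u'\nu=\|\bar u\|_*=1$.

So $\bar u$ belongs to the face $F:=\{u\in N:u'y=0\}$. A positive multiple $u$ of $\bar u$ lies in a patch $S\subset F$, and $(u,\nu)\in\mathcal W_S$. Let $(\tilde u,\tilde\nu)$ be the pair selected for its cube. Since $\tilde u\in F$, we have $\tilde u'y=0$, and (10) yields
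$$\frac{\tilde u'h}{\|\tilde u\|_*}=d(h,K)\,\frac{\tilde u'\nu}{\|\tilde u\|_*}\ge\Big(1-\frac\varepsilon2\Big)d(h,K)\ge\frac{d(h,K)}{1+\varepsilon}.$$
Thus $U$ is a $(1+\varepsilon)$-test set, and (9) follows from Lemma 2. □

**Corollary 1** *Let $\mathbb R^n$ be Euclidean and let $\mathbb R^k$ carry the Chebyshev norm. Suppose that the data, the nominal point and $\varepsilon\in\,]0,1]$ are rational, with total bit length $L$. For fixed $r$, the rational number $\beta_U^2$, for a set $U$ satisfying (9), can be computed in time $O(\Phi_r(m,\varepsilon)L^{c_0})$, where $c_0$ is an absolute constant.*

*Proof* Gram–Schmidt orthogonalization and scaling give a rational orthogonal basis of $\operatorname{span}N$ whose vectors have lengths in $[1,2]$. Define the patches in these coordinates. Let $\delta$ be the largest power of $2$ not exceeding $\frac12\sqrt{\varepsilon/r}$, and divide each facet $C$ into cubes of side $\delta$. For each patch $S=F\cap C$ and each cube of $C$ meeting it, select a rational point $\tilde u$ in the intersection. Let $U$ consist of the normalized selected points.

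Two points $u,\tilde u$ of the same cube have norms at least $1$ and satisfy $\|u-\tilde u\|\le\sqrt\varepsilon$. Their normalizations are therefore within distance $\sqrt\varepsilon$, which gives (10) for $\nu=u/\|u\|$. In the Euclidean case this is the only $\nu$ with $(u,\nu)\in\mathcal W_S$. The last part of the previous proof now shows that $U$ is a $(1+\varepsilon)$-test set.

The box of $S$ meets $O(\prod_i(1+l_i/\delta))$ cubes, and $l_i=O(\sqrt{l_i})$. So Lemma 3 bounds the number of selections by $O(\Phi_r(m,\varepsilon))$.

The relevant cubes are found by successive halving, in $O(\log(2/\varepsilon))$ rounds, discarding by linear programming those that miss $F$. The faces of $N$ are generated by the sets of rows active on the faces of $K$. These sets can be listed with polynomially many linear programs per face, because each proper face of $K$ arises from a larger face by turning one inequality into an equation. Finally, $\beta_U^2$ is the largest of the numbers $\sigma(\tilde u)^2/\|\tilde u\|^2$. All the linear programs have polynomial size, with a degree independent of $r$. □

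When $r$ is large but $K$ has few faces, the following coarser estimate is cheaper. We write $\Pi_F$ for the Euclidean projection onto $F$.

**Proposition 1** *Let $\mathbb R^n$ be Euclidean and let $w_1,\dots,w_r$ be an orthonormal basis of $\operatorname{span}N$. With $F$ ranging over the faces of $N$, put*
$$\gamma_{F,i}:=\max\{\sigma(\Pi_F(w_i)),\sigma(\Pi_F(-w_i))\},\qquad\Gamma:=\max_F\Big(\sum_{i=1}^r\gamma_{F,i}^2\Big)^{1/2}.$$
*Then $\Gamma/\sqrt r\le\operatorname{clm}\mathcal F(\bar b,\bar x)\le\Gamma$.*

*Proof* The projections lie in $N$ and have norm at most $1$. By (5), no $\gamma_{F,i}$ exceeds the modulus, which gives the first inequality.

Given $h\in Q$, use Moreau's decomposition $h=y+z$, with $y\in K$, $z\in N$, $y'z=0$ and $\|z\|=d(h,K)$. The face $F:=\{u\in N:u'y=0\}$ contains $z$. For $u=\Pi_F(\pm w_i)$, the vector $\pm w_i-u$ lies in the polar of $F$, so
$$\pm w_i'z\le u'z=u'h\le\gamma_{F,i}.$$
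Hence $\|z\|\le\Gamma$, and (5) concludes the proof. □

### 3.3 Sharpness of the Estimates

In this subsection $n=r$, the space $\mathbb R^r$ is Euclidean, and $\mathbb R^k$ carries the Chebyshev norm. Put $\rho:=\lfloor(r-1)/2\rfloor$. Both lower bounds rest on a thin cone with few facets that follows a parabola very closely.

**Lemma 4** *Let $r\ge3$, let $B\ge2$ be an integer, and let $\Theta\ge1$ and $0<\delta\le1$. Put $M:=B^\rho$ and $\eta:=\delta/(5r\Theta M^2)$. There is a cone $K\subset\mathbb R^r$, given by a system of rank $r$ with at most $\rho(B+1)+2r$ inequalities, with the following property. Let*
$$X(\theta,s,\ell,\omega):=(\theta/\eta,\ \theta s/\eta,\ \tau-\theta\ell,\ w),$$
*where $0<\theta\le\Theta$, $0\le s\le M$, $\ell\ge s^2$, and $\omega=(\tau,w)\in\mathbb R_+\times\mathbb R^{r-3}$ has $\|\omega\|\le1$. Then*

(i) $d(X,K)\le\big\|\big([\tau-\theta(\ell-s^2)]_+,\,w\big)\big\|+\delta$;

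(ii) *$d(X,K)\ge\|\omega\|-\delta$ if $s$ is an integer and $\ell=s^2$.*

*Proof* Use variables $(\theta,s_\rho,\ell_\rho,z)$, where $z\in\mathbb R^{r-3}$ consists of the pairs $(s_i,\ell_i)$, $1\le i<\rho$, and one more coordinate if $r$ is even. Put
$$\psi_i(c):=\ell_i-2cs_i+c^2\theta.$$
Let $\bar c\in\{0,1\}$ denote the parity of an integer $c$. Define the cone $Z$ by $\|z\|_\infty\le M^2\theta$ (omitted if $r=3$) and, for $c=0,\dots,B$,
$$\psi_1(c)\ge0,\qquad\psi_i(cB^{i-1})\ge\psi_{i-1}(\bar cB^{i-1})\quad(2\le i\le\rho).\tag{11}$$
If all constraints are equalities, then the polynomials $\psi_1,\dots,\psi_\rho$ vanish identically one after another, and $z=0$. So the system has rank $r$.

We first show that, on $Z$,
$$\psi_i(e)\ge0\quad\text{for all integers }e\in[0,B^i].\tag{12}$$
For $i=1$ this is part of (11). For $i\ge2$, write $e=(c+\lambda)B^{i-1}$ with $c\in\{0,\dots,B-1\}$ and $\lambda\in[0,1]$. Every quadratic polynomial $\psi$ with leading coefficient $\theta$ satisfies
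$$\psi((1-\lambda)c_1+\lambda c_2)=(1-\lambda)\psi(c_1)+\lambda\psi(c_2)-\lambda(1-\lambda)(c_1-c_2)^2\theta.$$
Combine (11) for $c$ and $c+1$ with weights $1-\lambda$ and $\lambda$. The correction terms on the two sides agree, so $\psi_i(e)\ge\psi_{i-1}(\hat e)$, where $\hat e$ is $\lambda B^{i-1}$ or $(1-\lambda)B^{i-1}$. This is an integer in $[0,B^{i-1}]$, and (12) follows by induction.

Next, if $0\le s\le M$ and $\ell\ge s^2$, then $(1,s,\ell,z)\in Z$ for some $z$. Indeed, set $s_\rho:=s$ and $\ell_\rho:=\ell$. Recursively let $s_{i-1}$ be the distance from $s_i$ to $2B^{i-1}\mathbb Z$, and $\ell_{i-1}:=s_{i-1}^2$. Let the extra coordinate, if any, be zero. This distance function is $1$-Lipschitz and maps $cB^{i-1}$ to $\bar cB^{i-1}$. Therefore
$$\psi_i(cB^{i-1})\ge(s_i-cB^{i-1})^2\ge(s_{i-1}-\bar cB^{i-1})^2=\psi_{i-1}(\bar cB^{i-1}).$$
The remaining constraints clearly hold.

Let $K$ be the image of $Z$ under $(\theta,s,\ell,z)\mapsto(\theta/\eta,s/\eta,-\ell,\eta z)$.

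(i) Put $\hat\ell:=\max\{s^2,\ell-\tau/\theta\}$ and choose $z$ with $(1,s,\hat\ell,z)\in Z$. The difference between $X$ and the image of $\theta(1,s,\hat\ell,z)$ is
$$\big(0,\ 0,\ [\tau-\theta(\ell-s^2)]_+,\ w-\eta\theta z\big),$$
and $\|\eta\theta z\|\le\eta\Theta\sqrt r\,M^2\le\delta$.

(ii) Let $y\in K$ and $\Delta:=X-y$. We may assume $\|\Delta\|\le1$. By (12), the linear form $x\mapsto x_3+2s\eta x_2-s^2\eta x_1$ is nonpositive at $y$, while its value at $X$ is $\tau$. Hence $\Delta_3\ge\tau-3\eta M^2$.

The last $r-3$ coordinates of $y$ form a vector of norm at most $\sqrt r\,\eta^2M^2|y_1|\le2\sqrt r\,\eta\Theta M^2$. Since $\tau\ge0$, we obtain
$$\|\Delta\|\ge\|\omega\|-3\eta M^2-2\sqrt r\,\eta\Theta M^2\ge\|\omega\|-\delta.\qquad\square$$

**Theorem 3** *For each $r\ge1$ there is $c_r>0$ with the following property. For all $m\ge4r$ and $0<\varepsilon\le1$, there is a cone in Euclidean $\mathbb R^r$, given by a system of rank $r$ with at most $m$ inequalities, all of whose $(1+\varepsilon)$-test sets satisfy $|U|\ge c_r\Phi_r(m,\varepsilon)$.*

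*Proof* It suffices to treat the two terms of $\Phi_r$ separately. For $r\le2$ the first term dominates.

For the first term take $K=\{0\}$. The unit sphere contains $\Omega(\varepsilon^{-(r-1)/2})$ points at mutual distances at least $4\sqrt\varepsilon$. Each such point $h$ needs some $u\in U$ with $u'h\ge1/(1+\varepsilon)\ge1-\varepsilon$. The midpoint of two of them has norm at most $1-2\varepsilon$, so no $u$ serves two points.

For the second term let $r\ge3$. Apply Lemma 4 with $\Theta=4$, $\delta=\varepsilon/8$ and $B=\lfloor(m-2r)/\rho\rfloor-1$. Then $B\ge2$ and $M=\Omega(m^\rho)$. Consider the points $X(4,s,s^2,\omega)$, where $s\in\{0,\dots,M\}$ and $\omega=(\tau,w)$ is a unit vector with
$$\tau>0,\qquad w\in4\sqrt\varepsilon\,\mathbb Z^{r-3},\qquad\|w\|\le1/4.$$
There are $\Omega(m^\rho\varepsilon^{-(r-3)/2})$ of them. By Lemma 4(ii), each needs some $u\in U$ with
$$u'X\ge\frac{1-\varepsilon/8}{1+\varepsilon}\ge\max\Big\{\frac7{16},\ 1-\frac{9\varepsilon}8\Big\}.\tag{13}$$

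Suppose one $u$ serves two points, with labels $(s,\omega)\ne(\tilde s,\tilde\omega)$. By (3), the distance from their midpoint to $K$ is at least the right side of (13). The midpoint is again of the form $X(4,\cdot,\cdot,\cdot)$, with $\ell-s^2$ replaced by $(s-\tilde s)^2/4$. If $s\ne\tilde s$, Lemma 4(i) bounds its distance by $1/4+\delta\le3/8$. If $s=\tilde s$, the bound is $1-2\varepsilon+\delta$. Both bounds contradict (13). □

By Lemma 2, Theorem 3 applies to every estimate of the form (9) whose directions are chosen from $K$ alone. We now turn to algorithms that may use all the data in any way.

The Strong Exponential Time Hypothesis (SETH), originating in [14], is the following assertion. For each $\gamma>0$ there is a clause width for which satisfiability of CNF formulas in $V$ variables cannot be decided in time $O(2^{(1-\gamma)V})$. We may assume that no variable occurs twice in a clause.

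**Lemma 5** *Let the $V$ variables of a CNF formula be split into blocks of sizes $V_\iota\ge1$. In polynomial time one can construct a linear system defining a possibly empty polytope $Y\subset[-2^V,2^V]^V$, and affine functions $s_\iota,\ell_\iota$, such that $s_\iota^2\le\ell_\iota\le4^{V_\iota}$ on $Y$ and:*

(i) *if the formula is satisfiable, then at some point of $Y$ all $s_\iota$ are integers and $\ell_\iota=s_\iota^2$;*

(ii) *otherwise, $\sum_\iota(\ell_\iota-s_\iota^2)\ge V^{-2}$ on $Y$.*

*Proof* For a block of size $j$, introduce real variables $y_1,\dots,y_j$, put $y_0:=0$, and impose
$$\xi_i^\pm:=y_{i-1}+2^{i-1}\pm y_i\ge0,\qquad i=1,\dots,j.\tag{14}$$
Then $|y_i|\le2^i-1$. Put $s:=y_j$ and $\ell:=\sum_i(2^iy_{i-1}+4^{i-1})$, so that $\ell\le4^j$. Telescoping gives
$$\ell-s^2=\sum_i\xi_i^+\xi_i^-\ge0.$$
Call $\xi_i^+$ the slack of the $i$-th Boolean variable of the block, and $\xi_i^-$ the slack of its negation. For each clause, require the slacks of its literals to add up to at least $1$. This defines $Y$.

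Given a satisfying assignment, set $y_i=\pm(y_{i-1}+2^{i-1})$ according to the truth values. True literals get slack at least $2$ and false literals get slack $0$. This proves (i).

For (ii), take $y\in Y$ and declare true, for each variable, a literal with the larger slack. Some clause is false, and one of its literals has slack at least $1/V$. The opposite literal has at least the same slack, so their product is at least $V^{-2}$. □

Observe that $\Phi_r(m,m^{-a})$ has order $m^\chi$, where
$$\chi:=\max\{a(r-1)/2,\ \rho+a(r-3)/2\}.$$

**Theorem 4** *Fix $r\ge2$ and $a>0$ such that $\chi>1$ (this is automatic for $r\ge4$), and assume SETH. For no $\gamma>0$ is there an algorithm that, given a rational system (1) in Euclidean $\mathbb R^r$ with the Chebyshev norm on $\mathbb R^k$, computes in time $O(m^{\chi-\gamma})$ a number $\hat\beta$ with*
$$\hat\beta\le\operatorname{clm}\mathcal F(\bar b,\bar x)\le(1+m^{-a})\,\hat\beta.$$
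*This remains true when $q$, $\bar b$ and $\bar x$ are zero, and $k$ and the bit length of each coefficient are $O(\log m)$, with constants depending on $r$ and $a$.*

*Proof* Suppose first that $\chi=\rho+a(r-3)/2$, so that $r\ge4$. Take a formula of bounded clause width, and let $\mu$ be its number of variables divided by $\chi$. After adding $O(1)$ dummy variables, split the $V$ variables into one block of size $V_0:=\rho\lceil\mu\rceil$ and $J:=r-3$ blocks of size $V_1:=\lceil a\mu/2\rceil$. Apply Lemma 5.

Put $R:=8r2^{V_1}$, $\mathbf s:=(s_1,\dots,s_J)$ and $\ell:=\ell_1+\dots+\ell_J$. On $Y$ define
$$\pi:=1+\ell/R^2,\qquad\omega=(\tau,w):=\pi^{-1}\big(1-\ell/R^2,\ 2\mathbf s/R\big).$$
Since $\|\mathbf s\|^2\le\ell\le R^2/64$, we have $1\le\pi\le2$, $\tau\ge0$ and $\|w\|\le1/4$. Moreover,
$$\|\omega\|^2=1-\frac{4(\ell-\|\mathbf s\|^2)}{\pi^2R^2}.\tag{15}$$

Let $K=\{x:A_0x\le0\}$ be the cone of Lemma 4 for
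$$B:=2^{\lceil\mu\rceil+1},\qquad\Theta:=4V^2,\qquad\delta:=(16V^2R^2)^{-1}.$$
Put $s^*:=s_0+2^{V_0}$ and $\ell^*:=\ell_0+2^{V_0+1}s_0+4^{V_0}$. On $Y$ we have $0\le s^*\le M$ and $\ell^*-(s^*)^2=\ell_0-s_0^2$. Define
$$x(y):=X(\Theta/\pi,\ s^*,\ \ell^*,\ \omega),\qquad y\in Y.$$

If the formula is satisfiable, Lemmas 4(ii) and 5(i) and (15) give $d(x(y),K)\ge1-\delta$ for some $y\in Y$.

If it is not, then at each $y\in Y$ at least one of $\ell_0-s_0^2$ and $\ell-\|\mathbf s\|^2$ is at least $1/(2V^2)$. In the first case Lemma 4(i) gives $d(x(y),K)\le1/4+\delta$. In the second, (15) gives $\|\omega\|\le1-4\delta$, and Lemma 4(i) applies again. In both cases $d(x(y),K)\le1-3\delta$.

We now express $\max_Yd(x(y),K)$ as a calmness modulus. Let $k:=V+2$, and let $\mathcal B\subset\mathbb R^k$ consist of $0$ and the positive multiples of the vectors
$$b(y):=(\pi(y),\ 2^{-V},\ 2^{-V}y),\qquad y\in Y.$$
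This cone is described by homogenizing the constraints of $Y$ and the equation for the first coordinate, with a nonnegative homogenizing variable. When that variable is zero, (14) forces $b=0$. Note that $\|b(y)\|_\infty=\pi(y)$.

Since $\pi(y)x(y)$ is affine in $y$, it equals $Gb(y)$ for an explicit matrix $G$. The system
$$A_0x\le A_0Gb,\qquad b\in\mathcal B,$$
has the form (1) with $q=0$. At the origin, its set $Q$ is the union of $K$ and the sets $[0,x(y)]+K$, $y\in Y$. By (5), its modulus is $\max_Yd(x(y),K)$, or $0$ if $Y=\emptyset$. Since $(1+\delta)(1-3\delta)<1-\delta$, an estimate with ratio at most $1+\delta$ decides satisfiability.

Both the number of constraints and $\delta^{-1/a}$ are at most $2^\mu V^{O(1)}$. Repeating a constraint if necessary, we obtain $2^\mu\le m\le2^\mu V^{O(1)}$ and $m^{-a}\le\delta$. The coefficients have $O(V)$ bits, and $V=O(\log m)$.

The system is built in time $2^{V/\chi}V^{O(1)}$. The supposed algorithm would then run in time $2^{(1-\gamma/\chi)V}V^{O(1)}$. Only the polynomial factors depend on the clause width, so SETH would fail.

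If instead $\chi=a(r-1)/2$, omit the block of size $V_0$ and take $J:=r-1$, $K:=\{0\}$ and $x(y):=\omega$. Then (15) provides the same gap, and the rest of the argument is unchanged. □

*Remark 1* The instances of Theorem 4 have $L=O(m\log^2m)$. Thus, under SETH, the exponent of $m$ given by Corollary 1 on these instances is optimal up to an additive constant independent of $r$ and $a$.

Also, the last construction with $r=2$ and a single block is a polynomial reduction. Its modulus is $1$ if the formula is satisfiable and smaller otherwise. Exact computation is therefore NP-hard in the plane, a variant of the hardness results in [17, 19].

## 4 Application to the Primal-Dual Path-Following Method

In this section $A\in\mathbb R^{m\times n}$, $b$ and $c$ are the data of the linear program $\min\{c'x:Ax=b,\ x\ge0\}$. Let $\Lambda$ be its set of primal-dual solutions, and fix $\bar w=(\bar x,\bar y,\bar z)\in\Lambda$. With $\bar X:=\operatorname{diag}\bar x$ and $\bar Z:=\operatorname{diag}\bar z$, define
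$$\mathcal N(\zeta):=\{(x,y,z):\ \bar Zx+\bar Xz=\zeta,\ Ax=b,\ A'y+z=c,\ x,z\ge0\}.$$
The variables carry the Euclidean norm and $\zeta$ carries the Chebyshev norm.

One has $\mathcal N(0)=\Lambda$ [2, Remark 9]. The convergence estimate of [2, Theorem 4] is stated in terms of $\kappa:=\operatorname{clm}\mathcal N(0,\bar w)$, which is obtained there by enumerating index sets. Proposition 1 avoids that enumeration under strict complementarity.

**Corollary 2** *Let $n_0:=|\{i:\bar x_i=\bar z_i=0\}|$. The number $\Gamma$ of Proposition 1 for $\mathcal N$ at $(0,\bar w)$ requires at most $2^{n_0+1}(2n+m)$ projections and as many evaluations of $\sigma$. It satisfies $\kappa\le\Gamma\le\sqrt{2n+m}\,\kappa$, and*
$$d(w,\Lambda)\le\Gamma\,\|\bar Zx+\bar Xz\|_\infty$$
*for all primal-dual feasible $w=(x,y,z)$ near $\bar w$.*

*Proof* The set $\Lambda$ is the product of the primal and dual optimal sets. By complementarity, for each $i$ one of the coordinates $x_i,z_i$ vanishes on all of $\Lambda$. So $\Lambda$ is described by equations and at most one sign constraint for each $i$. At most $n_0$ of these constraints are active at $\bar w$, and hence $\varphi\le2^{n_0}$. Apply Proposition 1, with $r\le2n+m$, and Lemma 1(iii). □

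*Example 2* Take $A=(2\ \ 1)$, $b=4$ and $c=(2,2)'$, as in [2, Example 6]. Then $\Lambda=\{(2,0,1,0,1)\}$, so $N=\mathbb R^5$ has a single face, and
$$Q=\{(-v_2/2,\ v_2,\ -v_1/4,\ v_1/2,\ v_1/4):\ v\in[0,1]^2\}.$$
For the canonical basis the numbers $\gamma_{N,i}$ are $\frac12,1,\frac14,\frac12,\frac14$. Hence $\Gamma=\sqrt{13/8}$, which in this case equals $\kappa$.
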